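# Sharp Regret Transfer for Hierarchical Classification with Negative Penalties and beyond Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized tree distance loss charges the distance between the predicted and true labels plus $c$ times the level of the prediction. Cao, Feng and An (2024) proved consistency and regret transfer bounds for it under three restrictions: $c\ge0$, a tree hierarchy, and a strictly proper or absolute binary loss on a coherent model. We relax each restriction. For every $c\in(-1,1)$, we give a link under which their mean absolute error (MAE) surrogate has linear regret constant $2\lceil\frac{1-c}{1+c}\rceil$ on every tree. No link does better in the worst case. On an arbitrary label graph whose blocks have at most $b$ vertices, the constant is below $4b/(1+c)$, and this order is optimal for $c\le0$. For $c\ge0$, we extend their data-dependent bound to all calibrated binary losses, incoherent models and median graphs. Finally, we prove that 2 is the smallest constant of any normalized convex surrogate, and that at $c=0$ it is attainable exactly on median graphs.

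## 1 Introduction

A label hierarchy lets a classifier trade the specificity of a prediction against its reliability. Under the tree distance loss, it is optimal to predict the deepest label whose superclass has probability at least $1/2$ (Ramaswamy et al., 2015). Cao et al. (2024) raised this threshold to $(1+c)/2$ by penalizing the level of the prediction. Their main results, Theorems 5 and 6, give consistent surrogates and regret transfer bounds for this loss. For MAE the bound is linear, with constant 2 on every tree.

Their analysis uses the fact that the labels above the threshold form a chain. This fails when specificity is rewarded ($c<0$), since several branches can then compete. The analysis also excludes labels with several parents. General-purpose surrogates cover both cases, but the explicit linear constant of Cao et al. (2025) grows with the number $K$ of labels. Our contributions are as follows.

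- For every tree and every $c\in(-1,1)$, we identify the optimal linear constant of MAE and of every convex surrogate with the same Bayes risk. Its worst case is exactly $2\lceil\frac{1-c}{1+c}\rceil$ (Theorem 1).
- For every connected label graph, we bound the constant using only $c$ and the largest block size. For $c\le0$ we give a lower bound of the same order (Theorem 2).
- We prove the data-dependent bound of Cao et al. (2024) for every calibrated binary loss and every median graph, with no coherency assumption (Theorem 3).
- We show that median graphs are exactly the hierarchies on which the constant 2 can be kept for all $c\in[0,1)$, whichever normalized convex surrogate and link are used (Theorem 4).

The paper is theoretical and reports no experiments.

## 2 Background: Generalized Distance Loss, Surrogates, and Regret Bounds

**Notations:** Let $H$ be a connected graph on $[K]$, $K\ge2$, with root 1 and shortest-path distance $d$. Put $\mathrm{Lev}(v)=d(1,v)$. The probability simplex is $\Delta$, its vertices are $e_y$, and $\eta(A)=\sum_{y\in A}\eta_y$. In a tree, $P_v$ is the parent of $v$, $T_v$ is the subtree rooted at $v$, and $s_v(y)=\mathbb I(y\in T_v)$.

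**Target Loss:** The loss vector of a prediction $v$ is
$$\ell_v(y)=d(v,y)+c\,\mathrm{Lev}(v).$$
We take $c\in(-1,1)$ unless stated otherwise. In this range $y$ is the unique best prediction for the label $y$, because $\ell_v(y)-\ell_y(y)\ge(1-|c|)d(v,y)$. Set
$$\tau=\frac{1+c}{2},\qquad m=\Big\lceil\frac{1-c}{1+c}\Big\rceil .$$
Thus $m$ is the largest integer with $m\tau<1$.

Write $r(v,\eta)=\langle\eta,\ell_v\rangle$, $B(\eta)=\min_v r(v,\eta)$ and $\mathrm{Reg}(v,\eta)=r(v,\eta)-B(\eta)$. The set of optimal labels is $M(\eta)$.

**Surrogates and Constants:** For a surrogate $\Phi(u,y)$, $u\in U$, put
$$B_\Phi(\eta)=\inf_u\langle\eta,\Phi(u,\cdot)\rangle,\qquad \mathrm{Reg}_\Phi(u,\eta)=\langle\eta,\Phi(u,\cdot)\rangle-B_\Phi(\eta).$$
For a distribution $\mathcal D$ with posterior $\eta(x)$, the excess risks $\mathtt{Regret}_{\mathcal D}$ and $\mathtt{Regret}^\Phi_{\mathcal D}$ are the expectations of the pointwise regrets. We call $\Phi$ *convex* if $U$ is a convex subset of a Euclidean space and each $\Phi(\cdot,y)$ is real-valued, convex and bounded below.

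**Definition 1.** A surrogate $\Phi$ with link $\pi:U\to[K]$ has *constant* $C$ if
$$\mathrm{Reg}(\pi(u),\eta)\le C\,\mathrm{Reg}_\Phi(u,\eta)\quad\text{for all }u,\eta.$$

Equivalently, $\mathtt{Regret}_{\mathcal D}(\pi\circ g)\le C\,\mathtt{Regret}^\Phi_{\mathcal D}(g)$ for all $\mathcal D$ and all models $g$. Rescaling $\Phi$ changes $C$, so lower bounds require a fixed scale.

**Definition 2.** Let $J_\Phi(\eta)=B_\Phi(\eta)-\sum_y\eta_yB_\Phi(e_y)$, and define $J$ from $B$ in the same way. The surrogate is *normalized* if $J_\Phi\le J$, and *tight* if $J_\Phi=J$.

Adding a function of $y$ to $\Phi$ changes no regret, so we assume $B_\Phi=B$ for tight surrogates. Polyhedral embeddings of the target loss (Finocchiaro et al., 2019) and the max-min loss (Nowak-Vila et al., 2020) are convex and tight. So is
$$\Phi_{\rm MAE}(q,y)=\sum_vq_v\ell_v(y),\qquad q\in\Delta.$$

**Known Bounds:** For a tree, $c\in[0,1]$ and a binary loss $\phi$, Cao et al. (2024) use
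$$\Phi^c_\phi(u,y)=\sum_i\big[\phi(u_i,s_i(y))+c\,\phi(u_i,0)\big],\tag{1}$$
summed over non-root nodes. They enforce coherency by setting $u_i=q(T_i)$ with $q\in\Delta$, and predict the deepest node with $q(T_i)>1/2$. With $\phi(a,\gamma)=|a-\gamma|$, formula (1) is $\Phi_{\rm MAE}$. For strictly proper or absolute $\phi$ with binary regret exponent $\alpha$, they prove
$$\mathtt{Regret}_{\mathcal D}\le k\,\overline L^{\,1-\alpha}\big(\mathtt{Regret}^{\Phi}_{\mathcal D}\big)^\alpha,\tag{2}$$
where $\overline L$ is the mean distance between the prediction and a Bayes optimal prediction.

The hinge-type bound of Ramaswamy et al. (2015) is linear with a tree-dependent constant. Every consistent polyhedral surrogate has some linear constant (Frongillo and Waggoner, 2021). For any finite loss, Cao et al. (2025, Section 3.3) construct a smooth convex surrogate $\Phi_{\rm FY}$ and a map $u\mapsto q(u)\in\Delta$ such that
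$$\sum_vq_v(u)\,\mathrm{Reg}(v,\eta)\le\mathrm{Reg}_{\Phi_{\rm FY}}(u,\eta)\quad\text{for all }u,\eta.\tag{3}$$
Predicting the largest entry of $q(u)$ gives constant $K$. They refine this using the affine dimension of the loss vectors, which is $K-1$ for a tree. Plaud et al. (2025) study optimal hierarchical decoding from a given posterior, and discard labels of small subtree mass as we do in Appendix C.

## 3 Linear Regret Transfer for Any Penalty

The link of Cao et al. (2024) is inconsistent for every $c<0$. Take a root with two leaves, and let $\eta=q$ be uniform on the leaves. Then $q$ minimizes the MAE risk and the link returns the root. The root has risk 1, whereas each leaf has risk $1+c$.

### 3.1 Links and Ties

Our link first replaces the output by a randomized prediction that is at least as good for every label and cannot be improved further.

**Definition 3.** (LP link) For tight $\Phi$ and $u\in U$, let $p$ be the lexicographically first solution of
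$$\min_{p\in\Delta}\sum_y\Phi_{\rm MAE}(p,y)\quad\text{subject to}\quad\Phi_{\rm MAE}(p,y)\le\Phi(u,y)\ \text{ for all }y.\tag{4}$$
Then $\pi_{\rm LP}(u)$ is the first label maximizing $p_v$.

The performance of this link is governed by the largest tie at a strictly positive posterior:
$$t(H,c)=\max\{|M(\eta)|:\eta\in\Delta,\ \eta_y>0\text{ for all }y\}.$$

**Lemma 1.** For every tight surrogate, (4) is feasible and $\pi_{\rm LP}$ has constant $t(H,c)$.

Appendix A contains the proof. It combines the largest-entry rounding of Cao et al. (2025) with the classical fact that an admissible point of a polytope is optimal for strictly positive weights (Arrow et al., 1953). Positivity is essential. On a path, a posterior supported on the two ends can make all $K$ labels optimal.

**Lemma 2.** Suppose $|M(\eta^\circ)|=n\ge2$ and the vectors $\ell_v$, $v\in M(\eta^\circ)$, restricted to the support of $\eta^\circ$, are affinely independent. Then every tight convex surrogate has constant at least $n$ under every link.

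Appendix B contains the proof.

### 3.2 Constants Independent of Size and Depth

**Theorem 1.** (Trees) Let $H$ be a tree and $c\in(-1,1)$. For every tight convex surrogate, including MAE, the smallest constant over all links equals $t(H,c)$ and is attained by $\pi_{\rm LP}$. Moreover,
$$t(H,c)\le2m=2\Big\lceil\frac{1-c}{1+c}\Big\rceil,$$
with equality whenever the root has at least $m$ children that are not leaves.

Appendix C contains the proof. For $c\ge0$ we recover the constant 2. On the CIFAR-100 hierarchy with $c=-1/2$, the exact constant is 6, whereas $K=121$.

A *block* of a graph is a maximal 2-connected subgraph or a bridge. Every block of a tree has two vertices, and multiple inheritance creates larger blocks.

**Theorem 2.** (Arbitrary hierarchies) If every block of $H$ has at most $b$ vertices, then every tight surrogate with the link $\pi_{\rm LP}$ has constant
$$t(H,c)\le(2m-1)\,b<\frac{4b}{1+c}.$$
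For every $b\ge2$ and $c\in(-1,0]$, there is such a graph on which every tight convex surrogate has constant at least $1+(b-1)\lfloor\frac1{1+c}\rfloor$ under every link.

Appendix D contains the proof. The left side of (3) is the MAE regret of $q(u)$, so both upper bounds pass to a smooth convex loss.

**Corollary 1.** Applying the LP link of MAE to $q(u)$ gives $\Phi_{\rm FY}$ the constant $2m$ on trees and $(2m-1)b$ on arbitrary graphs.

## 4 Node-wise Surrogates without Coherency

In this section $c\in[0,1]$. The coherent model does not support all calibrated binary losses. For example, $\phi(a,\gamma)=(a-\frac{2+\gamma}5)^2$ is calibrated for the threshold $1/2$. Take $c=0$ and a root with three leaves, and put all posterior mass on the first leaf. Under the constraint $\sum_iu_i\le1$, the minimizer of (1) is $(\frac7{15},\frac4{15},\frac4{15})$, which wrongly predicts the root. We therefore drop the constraint and resolve contradictions at prediction time.

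A graph is *median* if any three vertices have exactly one vertex lying on a shortest path between each two of them. Examples are trees, products of trees, and Hasse diagrams of distributive lattices. Each edge of a median graph splits the vertices according to which endpoint is closer. Index the distinct splits by $i\in I$. Let $T_i=T_i^1$ be the side without the root, $T_i^0$ the other side, and $s_i(y)=\mathbb I(y\in T_i)$. We use two standard facts (Mulder, 1980; Bandelt and Chepoi, 2008):

- **(F1)** $d(v,y)=\sum_i\mathbb I(s_i(v)\ne s_i(y))$.
- **(F2)** Sides that intersect pairwise have a common vertex.

Let $\phi:\mathcal A\times\{0,1\}\to[0,\infty]$ be a binary loss with finite Bayes risk and decision rule $h:\mathcal A\to\{0,1\}$. We use (1) with unconstrained $u\in\mathcal A^I$.

**Definition 4.** (Repair link) Start from $\gamma_i=h(u_i)$. While some $i\ne j$ satisfy $T_i^{\gamma_i}\cap T_j^{\gamma_j}=\emptyset$, flip both bits, choosing the pair by any fixed rule. Return the vertex $\pi_{\rm rep}(u)$ in $\bigcap_iT_i^{\gamma_i}$.

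Write $\mathrm{Reg}_\phi(a,w)$ and $\mathrm{Reg}_{01}(\gamma,w)$ for the binary regrets when label 1 has probability $w$. Let $\psi:[0,1]\to[0,\infty)$ be convex and nondecreasing, with $\psi(0)=0$ and
$$\psi\big(\mathrm{Reg}_{01}(h(a),w)\big)\le\mathrm{Reg}_\phi(a,w)\quad\text{for all }a,w.\tag{5}$$
Every classification-calibrated margin loss has such a $\psi$ that is positive on $(0,1]$ (Bartlett et al., 2006).

**Theorem 3.** (Data-dependent bound) Let $H$ be a median graph. Then the repair link is well defined. For any $g:\mathcal X\to\mathcal A^I$ and any Bayes optimal $f^*$, put $f=\pi_{\rm rep}\circ g$ and $\overline L=\mathbb E\,d(f(x),f^*(x))$. If $\overline L>0$, then
$$(1+c)\,\overline L\;\psi\!\left(\frac{\mathtt{Regret}_{\mathcal D}(f)}{(1+c)\overline L}\right)\le\mathtt{Regret}_{\mathcal D}^{\Phi_\phi^c}(g).\tag{6}$$
In particular, $\Phi^c_\phi$ is consistent whenever $\psi$ is positive on $(0,1]$.

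Appendix E contains the proof. Taking $\psi(\theta)=(\theta/k')^{1/\alpha}$ gives (2) with $k=k'(1+c)^{1-\alpha}$. This includes Theorems 5 and 6 of Cao et al. (2024). Their model triggers no flips, and it attains the unconstrained Bayes risk: at $q=(\eta+ce_1)/(1+c)$ for proper losses, and at a point mass for MAE.

**Corollary 2.** On every median graph the following hold.

1. MAE and the surrogate built from $\phi(a,\gamma)=\frac12(1-(2\gamma-1)a)_+$ are convex and tight, and have constant 2.
2. For the logistic loss, let $\epsilon$ be the surrogate regret and $R^*=\mathbb E\,B(\eta(x))$. Then
$$\mathtt{Regret}_{\mathcal D}(f)\le\min\Big\{\sqrt{2(1+c)\overline L\,\epsilon},\ \ 2\sqrt{R^*\epsilon}+2\epsilon\Big\}.$$

Appendix F contains the proof.

Theorem 3 builds on known ideas. A decoder that does not increase distances exists by Bandelt's (1984) theorem that median graphs are retracts of hypercubes. Optimality of majority voting on the splits is due to Bandelt and Barthélemy (1984). For a path, Lin and Li (2012) give a binary reduction that tolerates contradictions. The bound (6) needs a further property: a flip never moves an error to a split with a larger margin.

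## 5 Hierarchies with the Optimal Constant

We first show that 2 is a universal lower bound, in any prediction dimension.

**Lemma 3.** For every $H$ and $c\in(-1,1)$, a convex surrogate with constant $C$ satisfies $C\,J_\Phi\ge2J$. Hence a normalized convex surrogate has $C\ge2$, and $C=2$ forces it to be tight.

**Lemma 4.** Let $c=0$. If $H$ is not median, then some $\eta$ has exactly three optimal labels, all in its support.

Appendices G and H contain the proofs.

**Theorem 4.** (Characterization) For a connected graph $H$, the following are equivalent.

- (a) $H$ is median.
- (b) For every $c\in[0,1)$, MAE has constant 2 under some link.
- (c) For $c=0$, some normalized convex surrogate has constant 2.
- (d) For $c=0$, some tight convex surrogate has constant less than 3.

Appendix I contains the proof. A related necessary condition is known for one particular surrogate: consistency of the structured SVM requires every three labels to have a common geodesic point (Nowak-Vila et al., 2022). Fei and Luo (2026) show that this condition is not sufficient under the argmax link. Theorem 4 ranges over all normalized convex surrogates and all links.

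## 6 Conclusion

Linear regret transfer with a constant independent of size and depth holds throughout $c\in(-1,1)$, on trees and on all graphs with bounded blocks. For $c\ge0$, the node-wise construction works with every calibrated binary loss on median graphs, and no larger class of hierarchies keeps the constant 2 at $c=0$. The lower bounds in Theorems 1 and 2 concern tight surrogates. We have not determined the best constant among all normalized convex surrogates when $c<0$.

## A Proof of Lemma 1

By the minimax theorem and $B_\Phi=B$,
$$\min_{p\in\Delta}\max_y\big[\Phi_{\rm MAE}(p,y)-\Phi(u,y)\big]=\max_{\eta\in\Delta}\big[B(\eta)-\langle\eta,\Phi(u,\cdot)\rangle\big]\le0.$$
So (4) is feasible. By linear programming duality, there are $\lambda_y\ge0$ such that its solution $p$ minimizes $\sum_y(1+\lambda_y)\Phi_{\rm MAE}(\cdot,y)$ over all of $\Delta$. Hence $p$ is supported on $M(\eta^\circ)$, where $\eta^\circ_y\propto1+\lambda_y>0$.

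It follows that $v=\pi_{\rm LP}(u)$ has $p_v\ge1/t(H,c)$. For every $\eta$,
$$p_v\,\mathrm{Reg}(v,\eta)\le\sum_wp_w\,\mathrm{Reg}(w,\eta)=\langle\eta,\Phi_{\rm MAE}(p,\cdot)\rangle-B(\eta)\le\mathrm{Reg}_\Phi(u,\eta).\qquad\square$$

## B Proof of Lemma 2

We begin with an observation about any convex $\Phi$ with constant $C$. Let $S$ be the closure of $\{z\in\mathbb R^K:z\ge\Phi(u,\cdot)\text{ for some }u\}$. This set is closed, convex and upward closed, so separation gives
$$S=\{z:\langle\eta,z\rangle\ge B_\Phi(\eta)\text{ for all }\eta\in\Delta\}.$$
Each $z\in S$ is a limit of vectors $z_j\ge\Phi(u_j,\cdot)$. Along a subsequence, $\pi(u_j)$ is a fixed label $v(z)$. Passing to the limit gives
$$\mathrm{Reg}(v(z),\eta)\le C\big(\langle\eta,z\rangle-B_\Phi(\eta)\big).\tag{7}$$
Extending both sides homogeneously, (7) holds for all $\eta\in\mathbb R_+^K$.

Now let $B_\Phi=B$ and $M=M(\eta^\circ)$. The vector $z=\frac1n\sum_{w\in M}\ell_w$ lies in $S$. Applying (7) at $\eta^\circ$ shows that $v=v(z)\in M$.

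By affine independence, some $\xi$ vanishing outside the support of $\eta^\circ$ satisfies $\langle\xi,\ell_v-\ell_w\rangle=1$ for all $w\in M\setminus\{v\}$. For small $\varepsilon>0$, the vector $\eta^\circ+\varepsilon\xi$ is nonnegative and its optimal set is $M\setminus\{v\}$. At this vector, (7) reads $\varepsilon\le C\varepsilon/n$. $\square$

## C Proof of Theorem 1

For $v\ne1$ we have $\ell_v-\ell_{P_v}=2(\tau\mathbf 1-\mathbf 1_{T_v})$, and so
$$r(v,\eta)-r(P_v,\eta)=2\big(\tau-\eta(T_v)\big).\tag{8}$$

**The optimal constant.** Suppose $\sum_{v\ne1}\lambda_v(\tau\mathbf 1-\mathbf 1_{T_v})=0$. The root coordinate gives $\sum_v\lambda_v=0$. The other coordinates, read from the top down, then give $\lambda=0$. Thus the $K$ loss vectors are affinely independent.

Also $t(H,c)\ge2$, since the optimal label changes along a strictly positive segment from near $e_1$ to near $e_2$. Lemmas 1 and 2 now show that the optimal constant is $t(H,c)$.

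**Upper bound on ties.** Let $\eta$ be strictly positive, with $M(\eta)\ne\{1\}$. By (8), every optimal $v\ne1$ has $\eta(T_v)\ge\tau$. Every proper ancestor $i$ of $v$ then has $\eta(T_i)>\tau$. Summing (8) along the path shows that no proper ancestor of $v$ other than $P_v$ is optimal.

Consider the optimal labels with no optimal proper descendant. Their subtrees are disjoint, avoid the root, and each have mass at least $\tau$. Since $\eta_1>0$, there are at most $m$ of them. Every other optimal label is the parent of one of them. Hence $|M(\eta)|\le2m$.

**Equality.** Choose non-leaf children $a_1,\dots,a_m$ of the root, and a child $a_j'$ of each $a_j$. Fix $\varepsilon>0$ with $m(\tau+\varepsilon)<1$. Give every other non-root node a small mass $\delta>0$. Choose the masses of $a_j$ and $a_j'$ so that $\eta(T_{a_j})=\tau+\varepsilon$ and $\eta(T_{a'_j})=\tau$, and put the remainder on the root.

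For small $\delta$, this posterior is strictly positive. By (8), all $a_j$ and $a'_j$ have risk $r(1,\eta)-2\varepsilon$, and every other non-root node is strictly worse than its parent. So exactly $2m$ labels are optimal. $\square$

## D Proof of Theorem 2

**Upper bound.** By Lemma 1, it suffices to bound $|M(\eta)|$ for a strictly positive $\eta$ with $M(\eta)\neq\{1\}$. Write $r(v)=r(v,\eta)$.

For a block $Q$, let its *top* $x_Q$ be its vertex nearest the root. Let $D_Q$ be the component of $H-x_Q$ containing $Q\setminus\{x_Q\}$. It does not contain the root, and every path leaving it passes through $x_Q$.

The *children* of $Q$ are the blocks whose tops lie in $Q\setminus\{x_Q\}$. Their sets $D_{Q'}$ are disjoint subsets of $D_Q$. The sets $D_Q$ with $x_Q=1$ partition the non-root vertices.

Call $Q$ *heavy* if $\eta(D_Q)\ge\tau$. A heavy block is *thin* if it has a heavy child $Q'$ with $\eta(D_Q\setminus D_{Q'})<\tau$, and *thick* otherwise.

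*Step 1: If $D_Q$ contains an optimal label, then $Q$ is heavy.* Let $v\in D_Q$ and $\rho=d(v,x_Q)$. Moving from $x_Q$ to $v$ increases the level, and the distance to each $y\notin D_Q$, by $\rho$. It decreases any other distance by at most $\rho$. Thus $r(v)-r(x_Q)\ge2\rho(\tau-\eta(D_Q))$.

*Step 2: If $Q$ is thin with witness $Q'$, then no vertex of $Q$ other than $x=x_{Q'}$ is optimal.* Put
$$A=D_{Q'}\cup\{x\},\qquad W=\eta(A)>\tau,\qquad\nu=\eta(D_Q\setminus A)<\tau.$$
Let $v\in Q\setminus\{x\}$ and $\rho=d(v,x)$. The difference $d(v,y)-d(x,y)$ equals $\rho$ for $y\in A$, and is at least $-\rho$ for $y\in D_Q\setminus A$. For $y\notin D_Q$, including the root, it equals $d(v,x_Q)-d(x,x_Q)\in[-\rho,\rho]$. Together with the level penalty, this last quantity has coefficient $2\tau-W-\nu$. Therefore
$$r(v)-r(x)\ge\rho\big(W-\nu-|2\tau-W-\nu|\big)=2\rho\min\{W-\tau,\ \tau-\nu\}>0.$$
In particular, a heavy block whose top is optimal is thick.

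*Step 3: Every optimal label lies in a thick block.* An optimal $v\ne1$ is a non-top vertex of some block $Q$, which is heavy by Step 1. If $Q$ is thin, Step 2 shows that $v$ is the top of a heavy child, and that child is thick.

If the root is optimal, apply Step 1 to another optimal label. This gives a heavy block with top 1, which is thick.

*Step 4: There are at most $2m-1$ thick blocks.* For heavy $Q$, let $k(Q)=\lfloor\eta(D_Q)/\tau\rfloor\ge1$. Let $N(Q)$ count the thick blocks among $Q$ and its descendants. A block that is not heavy has no heavy descendants. We prove $N(Q)\le2k(Q)-1$ by induction.

- If $Q$ has no heavy child, then $N(Q)=1$.
- If $Q$ has exactly one heavy child $Q'$ and is thin, then $N(Q)=N(Q')$ and $k(Q)\ge k(Q')$.
- If $Q$ has exactly one heavy child $Q'$ and is thick, then $N(Q)=N(Q')+1$ and $k(Q)\ge k(Q')+1$.
- If $Q$ has at least two heavy children $Q_j$, then $N(Q)\le1+\sum_j(2k(Q_j)-1)\le2k(Q)-1$.

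The heavy blocks with top 1 satisfy $\tau\sum k(Q)\le1-\eta_1<1$, so $\sum k(Q)\le m$. This proves Step 4, and Step 3 then gives $|M(\eta)|\le(2m-1)b$. The strict inequality in the theorem follows from $m<2/(1+c)$.

**Lower bound.** Let $H$ consist of $n=\lfloor1/(1+c)\rfloor$ cliques of size $b$ that share only the root. For a non-root vertex $v$ of a clique $Q$,
$$\ell_v-\ell_1=(1+c)\mathbf 1-\mathbf 1_{D_Q}-e_v.$$
Give each non-root vertex mass $(1+c)/b$. This leaves positive mass for the root and makes all $1+n(b-1)$ labels optimal.

Suppose $\sum_{v\ne1}\lambda_v(\ell_v-\ell_1)=0$. The root coordinate gives $\sum_v\lambda_v=0$. Each $y\in D_Q$ then gives $\lambda_y=-\sum_{v\in D_Q}\lambda_v$. Summing over $y\in D_Q$ yields $b\sum_{v\in D_Q}\lambda_v=0$, so $\lambda=0$. The loss vectors are therefore affinely independent, and Lemma 2 applies. $\square$

## E Proof of Theorem 3

**The link.** A flip replaces disjoint sides $A,A'$ of two distinct splits by their complements. Distinctness gives $|A|+|A'|<K$, so the total size of the selected sides strictly increases. The procedure therefore stops. The final sides share a vertex by (F2), and it is unique by (F1).

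Every $y$ lies outside at least one of $A,A'$, and outside at most one of their complements. So a flip never increases the number of bits that disagree with $y$. By (F1), the output $\hat v$ obtained from initial bits $\gamma$ satisfies
$$d(\hat v,y)\le\sum_i\mathbb I(\gamma_i\ne s_i(y))\quad\text{for all }y.\tag{9}$$

**The Bayes risk.** Fix $\eta$ and put
$$\mu=\frac{\eta+ce_1}{1+c},\qquad w_i=\mu(T_i),\qquad\delta_i=|2w_i-1|.$$
By (F1), $r(v,\eta)=(1+c)\sum_i\mu\big(T_i^{1-s_i(v)}\big)$. Each summand is at least $\min(w_i,1-w_i)$. Conversely, apply (9) to bits that select sides of $\mu$-mass at least $1/2$, and average over $y\sim\mu$. Together these give
$$B(\eta)=(1+c)\sum_i\min(w_i,1-w_i).\tag{10}$$
Hence every optimal $v^*$ lies on a side of mass at least $1/2$ in every split, and
$$\mathrm{Reg}(v,\eta)=(1+c)\sum_{i:\,s_i(v)\ne s_i(v^*)}\delta_i.\tag{11}$$

**A monotone potential.** Define $\Psi(\gamma)=\sum_{i:\gamma_i\ne s_i(v^*)}\psi(\delta_i)$. Consider a flip of disjoint sides $A,A'$ of splits $i,j$. If $v^*$ lies in neither side, two terms disappear from $\Psi$. Otherwise, say $v^*\in A$. Then $\psi(\delta_j)$ is replaced by $\psi(\delta_i)$, and
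$$\delta_i=2\mu(A)-1\le1-2\mu(A')=\delta_j.$$
So $\Psi$ never increases.

An initial bit that disagrees with $s_i(v^*)$ has binary regret $\delta_i$. Thus (5) gives, for $\hat v=\pi_{\rm rep}(u)$,
$$\sum_{i:\,s_i(\hat v)\ne s_i(v^*)}\psi(\delta_i)\le\sum_i\mathrm{Reg}_\phi(u_i,w_i)=\frac{\mathrm{Reg}_{\Phi^c_\phi}(u,\eta)}{1+c}.\tag{12}$$
The equality holds because the coordinates of $u$ are unconstrained.

**Averaging.** Consider the pairs $(x,i)$ with $s_i(f(x))\ne s_i(f^*(x))$, under the product of the input distribution and counting measure. Their total mass is $\overline L$ by (F1). By (11), the mean of $\delta_i(x)$ over these pairs is $\mathtt{Regret}_{\mathcal D}(f)/((1+c)\overline L)$. Integrating (12) and applying Jensen's inequality proves (6).

Finally, $L\psi(a/L)$ is nonincreasing in $L$, so (6) remains true with the diameter of $H$ in place of $\overline L$. If $\overline L=0$, the target regret is zero. Consistency follows. $\square$

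## F Proof of Corollary 2

The halved hinge loss with threshold 0 and the absolute loss on $[0,1]$ with threshold $1/2$ both have binary Bayes risk $\min(w,1-w)$. For either loss, a score giving the wrong decision has risk at least $1/2$. So (5) holds with $\psi(\theta)=\theta/2$. Tightness follows from (10), and the constant 2 from (6). By (F1), $\Phi_{\rm MAE}$ is the absolute-loss surrogate evaluated at $u_i=q(T_i)$, and it has the same Bayes risk.

For the logistic loss, Pinsker's inequality gives (5) with $\psi(\theta)=\theta^2/2$. Write $R=\mathtt{Regret}_{\mathcal D}(f)$. Then (6) says $R^2\le2(1+c)\overline L\epsilon$. Averaging $d(f,f^*)\le d(f,y)+d(f^*,y)$ over $y\sim\mu$ and over $x$ gives $(1+c)\overline L\le2R^*+R$. Hence
$$R\le\epsilon+\sqrt{\epsilon^2+4R^*\epsilon}\le2\epsilon+2\sqrt{R^*\epsilon}.\qquad\square$$

## G Proof of Lemma 3

We show that $G=\frac C2B_\Phi-B$ is concave on $\Delta$. The function $B_\Phi$ is upper semicontinuous, being an infimum of linear functions. It is lower semicontinuous, being finite and concave on a polytope (Rockafellar, 1970, Theorem 10.2). So $G$ is continuous, and it suffices to prove concavity on a dense family of segments.

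Among all loss vectors, $\ell_v$ is strictly smallest in coordinate $v$. Hence no three loss vectors are collinear. The posteriors at which three labels have equal risk therefore lie in finitely many affine subspaces of codimension at least two in the affine hull of $\Delta$. We use strictly positive segments that avoid these subspaces and on which no two labels have identically equal risk. Such segments are dense.

Fix one, with direction $\xi$. Between the breakpoints of $B$, the function $G$ is concave. At a breakpoint $\eta^\circ$ exactly two labels are optimal: $v$, which is optimal just before it, and $w$, which is optimal just after it. The slope of $B$ drops by $a=\langle\xi,\ell_v-\ell_w\rangle>0$.

With $S$ as in Appendix B, let $F=\{z\in S:\langle\eta^\circ,z\rangle=B_\Phi(\eta^\circ)\}$. This is the superdifferential of the homogeneous extension of $B_\Phi$ at an interior point. It is thus nonempty, compact and convex, and the left and right slopes of $B_\Phi$ are
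$$\sigma_{\rm L}=\max_{z\in F}\langle\xi,z\rangle,\qquad\sigma_{\rm R}=\min_{z\in F}\langle\xi,z\rangle$$
(Rockafellar, 1970, Theorem 23.4).

Choose $z\in F$ with $\langle\xi,z\rangle=(\sigma_{\rm L}+\sigma_{\rm R})/2$. By (7) at $\eta^\circ$, we have $v(z)\in\{v,w\}$. Apply (7) at $\eta^\circ+\varepsilon\xi$ if $v(z)=v$, and at $\eta^\circ-\varepsilon\xi$ otherwise. In both cases,
$$\varepsilon a\le\tfrac C2\,\varepsilon(\sigma_{\rm L}-\sigma_{\rm R})+o(\varepsilon).$$
So the slope of $\frac C2B_\Phi$ drops by at least $a$, and $G$ is concave across the breakpoint.

Concavity gives $G(\eta)\ge\sum_y\eta_yG(e_y)$, which is $CJ_\Phi\ge2J$. No label is optimal at every $e_y$, so $J>0$ at strictly positive posteriors. The remaining claims follow from $J_\Phi\le J$. $\square$

## H Proof of Lemma 4

We use the following standard criterion (Mulder, 1980; Bandelt and Chepoi, 2008). A connected bipartite graph is median if it has no $K_{2,3}$ subgraph and satisfies this condition:

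**(Q)** If $d(x,y)=2$ and $d(z,x)=d(z,y)=k$, then $x$ and $y$ have a common neighbor at distance $k-1$ from $z$.

One of the three cases below therefore occurs. In each we give unnormalized weights, and write $r(v)$ for the weighted sum of distances from $v$.

**Case 1: $H$ is not bipartite.** Some edge $xy$ has a vertex $z$ with $d(z,x)=d(z,y)=k$. For this edge, choose $z$ with $k$ minimal. Put weights $k,k,2k-1$ on $x,y,z$. Then $r(x)=r(y)=r(z)=2k^2$.

For any other $v$, let $j=\min(d(v,x),d(v,y))\ge1$, so that $d(v,z)\ge k-j$.

- If $d(v,x)\ne d(v,y)$, then $r(v)\ge k(2j+1)+(2k-1)(k-j)=2k^2+j$.
- If the two distances are equal, then $j\ge k$ by minimality. Since $v\ne z$, we get $r(v)>2k^2$.

**Case 2: $H$ is bipartite and violates (Q).** Fix a violating pair $x,y$, and choose a violating $z$ with $k$ minimal. Necessarily $k\ge2$. By parity, every common neighbor of $x$ and $y$ has distance $k+1$ from $z$. Put weights $k,k,2k-2$ on $x,y,z$. Again $r(x)=r(y)=r(z)=2k^2$.

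For any other $v$, define $j$ as in Case 1.

- If $d(v,x)\ne d(v,y)$, the distances differ by 2. Then $r(v)\ge k(2j+2)+(2k-2)(k-j)=2k^2+2j$.
- If they are equal and $j\ge k$, then $r(v)>2k^2$ because $v\ne z$.
- If they are equal and $j<k$, minimality gives a common neighbor of $x,y$ at distance $j-1$ from $v$. Hence $d(v,z)\ge k-j+2$, and $r(v)\ge2k^2+2k+2j-4>2k^2$.

**Case 3: $H$ is bipartite and two vertices $x,y$ have common neighbors $z_1,z_2,z_3$.** Put weights $3,3,2,1,1$ on $x,y,z_1,z_2,z_3$. Then $r(x)=r(y)=r(z_1)=10$ and $r(z_2)=r(z_3)=12$. Any further common neighbor has $r=14$. Every remaining vertex has $d(v,x)+d(v,y)\ge4$, so $r(v)\ge12$. $\square$

## I Proof of Theorem 4

Corollary 2 gives (a)⇒(b). MAE is convex and tight, so (b)⇒(c). Lemma 3 gives (c)⇒(d).

For (d)⇒(a), suppose $H$ is not median, and take $\eta$ from Lemma 4. Each of the three optimal loss vectors is strictly smallest in its own coordinate, and these coordinates lie in the support of $\eta$. The restricted vectors are therefore affinely independent. By Lemma 2, every tight convex surrogate has constant at least 3, which contradicts (d). $\square$
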